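\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}

\title{From square-free to general forms: a sharp error analysis for polynomial optimization over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum of a form of degree $d\ge2$ over the standard simplex lies between P\'olya's lower bound at level $r\ge d$ and the minimum over the regular grid with denominator $r$. Sun estimated the gap between these bounds, relative to the range of the form, separately for square-free forms and for general forms. We treat the whole scale between the two cases. Let $\Gamma$ be the worst relative gap among forms, in any number of variables, in which no variable has exponent above $k$. We show that $\ln(1+\Gamma)$ equals $\min\{k^2d^2/r,\ d^3/r,\ \sqrt{d^3/r}\}$ up to absolute constant factors. Thus, for $r\ge d^3$, the gap grows quadratically with $k$ until $k$ is about $\sqrt d$, and from there on it has the same order as for unrestricted forms. We also show that the exact worst relative gap for cubic forms is $4/(r-2)$, which answers a question of Sun.
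\end{abstract}

\section{Introduction and preliminaries}

Let $f$ be a homogeneous polynomial (a form) of degree $d\ge2$, and let $\underline f$ and $\overline f$ be its minimum and maximum over the simplex
\[
\Delta_n:=\Big\{x\in\R^n_+:\sum_{i=1}^nx_i=1\Big\}.
\]
Computing $\underline f$ is NP-hard, but for fixed $d$ it can be approximated in polynomial time by grid search from above and by P\'olya's theorem from below \cite{BK,KLP}. Sun \cite{Sun} studied the gap between these two approximations. For square-free forms and large $r$, his estimate is of order $d^2/r$ times the range $\overline f-\underline f$. For all other forms of degree $d\ge4$, it carries the extra factor $\binom{2d-1}{d}d^d$.

This raises the question of how far the square-free estimate extends when each variable may appear with exponent at most $k$. We answer it for all $d$, $k$ and $r$. The main work is the construction of forms which show that our upper bounds cannot be improved.

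\subsubsection*{Notation}

We write $\HH_{n,d}$ for the forms of degree $d$ in $n$ variables. The \emph{individual degree} of a polynomial is the largest exponent of a variable in any of its monomials, and $\HH^k_{n,d}$ consists of the forms in $\HH_{n,d}$ of individual degree at most $k$. So $\HH^1_{n,d}$ is the square-free case and $\HH^d_{n,d}=\HH_{n,d}$.

For $x\in\R^n_+$ we set $|x|:=\sum_ix_i$. The Euclidean norm is $\|x\|$, and $\|f\|_\Delta:=\max_{\Delta_n}|f|$. We put $I(n,r):=\{\alpha\in\N^n:|\alpha|=r\}$, $t^{\underline d}:=t(t-1)\cdots(t-d+1)$ and $x^{\underline\beta}:=\prod_ix_i^{\underline{\beta_i}}$. The unit vectors are $e_i$, the all-ones vector is $\one$, and $u_m:=(e_1+\dots+e_m)/m$.

The letters $c,C$ denote positive absolute constants that may change from line to line. Constants with a subscript are absolute and fixed. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsubsection*{The grid bound and P\'olya's bound}

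Let $r\ge d$. The grid bound $f_{\Delta(n,r)}$ is the minimum of $f(\alpha/r)$ over $\alpha\in I(n,r)$. P\'olya's bound $f^{(r-d)}_{\min}$ is the largest $\lambda$ for which $(\sum_ix_i)^{r-d}f-\lambda(\sum_ix_i)^r$ has no negative coefficient. It is nondecreasing in $r$, and $f^{(r-d)}_{\min}\le\underline f\le f_{\Delta(n,r)}$. For $f=\sum_\beta f_\beta x^\beta$ one has \cite[Lemma 1]{Sun}
\begin{equation}\label{eq:b}
f^{(r-d)}_{\min}=\min_{\alpha\in I(n,r)}b_\alpha(f),\qquad b_\alpha(f):=\sum_{\beta\in I(n,d)}f_\beta\frac{\alpha^{\underline\beta}}{r^{\underline d}}.
\end{equation}
In particular,
\begin{equation}\label{eq:gap}
f_{\Delta(n,r)}-f^{(r-d)}_{\min}\le\max_{\alpha\in I(n,r)}|f(\alpha/r)-b_\alpha(f)|.
\end{equation}
When $n=r$, the number $b_\one(f)$ is the sum of the coefficients of the square-free monomials of $f$, divided by $r^{\underline d}$.

Our object of study is
\[
\Gamma(d,k,r):=\sup\Big\{\frac{f_{\Delta(n,r)}-f^{(r-d)}_{\min}}{\overline f-\underline f}:\ n\ge1,\ f\in\HH^k_{n,d},\ \overline f>\underline f\Big\}.
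\]
In this notation, Sun \cite{Sun} proved that $\Gamma(2,2,r)=1/(r-1)$ and that
\begin{equation}\label{eq:sun}
\begin{gathered}
\Gamma(3,3,r)\le\frac{4r}{(r-1)(r-2)},\qquad \Gamma(d,1,r)\le\frac{r^d}{r^{\underline d}}-1,\\
\Gamma(d,d,r)\le\frac{(r+d-1)^{\underline d}-r^d}{r^{\underline d}}\binom{2d-1}{d}d^d .
\end{gathered}
\end{equation}
He left open whether the cubic bound is tight.

\subsubsection*{Contribution of the paper}

\begin{theorem}\label{thm:main}
For all integers $r\ge d\ge2$ and $1\le k\le d$, one has
\[
\ln\big(1+\Gamma(d,k,r)\big)\asymp\min\Big\{\frac{k^2d^2}{r},\ \frac{d^3}{r},\ \sqrt{\frac{d^3}{r}}\Big\}.
\]
The lower bound is given by forms in at most $2r$ variables.
\end{theorem}

For large $r$, the two errors that make up the gap have the same worst-case order as the gap itself. Set
\[
A(d,k):=d^2\min\{k^2,d\}.
\]

\begin{corollary}\label{cor:main}
Let $d\ge2$, $1\le k\le d$ and $r\ge A(d,k)$. After division by $\overline f-\underline f$, each of the quantities
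\[
f_{\Delta(n,r)}-f^{(r-d)}_{\min},\qquad \underline f-f^{(r-d)}_{\min},\qquad f_{\Delta(n,r)}-\underline f
\]
has supremum $\asymp A(d,k)/r$ over all $n$ and all $f\in\HH^k_{n,d}$ with $\overline f>\underline f$.
\end{corollary}

So the square-free order $d^2/r$ persists as long as $k$ is bounded. Beyond that, the loss is quadratic in $k$, and exponents of size $\sqrt d$ already produce the worst order that any form of degree $d$ can have. In degree three we obtain the exact value $\Gamma(3,2,r)=\Gamma(3,3,r)=4/(r-2)$.

The factor $\binom{2d-1}{d}d^d$ in \eqref{eq:sun} comes from a comparison of Bernstein coefficients with function values due to de Klerk, Laurent and Parrilo \cite{KLP}. It also appears in the general-degree estimates of \cite{KLSa,KLSb}, which again treat square-free forms separately. Comparisons of this kind, with constants exponential in $d$, are studied in dual form by Janson \cite{Jan}. For a fixed $f$ the grid error is $O(1/r^2)$ \cite{KLSV}, but the implied constant depends on $f$. We know of no earlier analysis of the gap in terms of the individual degree.

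Two ideas behind our upper bounds are borrowed. Sampling without replacement was introduced in this setting in \cite{KLSb}. The order $d^3/r$ comes from an interpolation argument of Zhandry \cite{Zha} in quantum query complexity, which we adapt in Section~\ref{sec:general}. What is new here is mainly the dependence on $k$, and in particular the construction in Section~\ref{sec:construction}.

\subsubsection*{Auxiliary results}

Let $g$ be a univariate polynomial of degree at most $N$ with $|g|\le1$ on $[-1,1]$. The inequalities of Markov and Bernstein (see \cite{BE}) give
\begin{equation}\label{eq:MB}
|g'|\le N^2\ \text{ on }[-1,1],\qquad |g(z)|\le\big(|z|+\sqrt{|z|^2+1}\big)^N\le e^{N|z|}\ \text{ for }z\in\mathbb C.
\end{equation}
Cauchy's estimate on the circle of radius $l/N$ then yields
\begin{equation}\label{eq:der}
|g^{(l)}(0)|\le(eN)^l\qquad(l\ge0).
\end{equation}

\begin{lemma}\label{lem:p}
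Let $f\in\HH_{n,d}$, $r\ge d$ and $\alpha\in I(n,r)$. There is a polynomial $p$ of degree at most $d-1$ such that $p(0)=b_\alpha(f)$, $p(1/r)=f(\alpha/r)$, and for each $m\in\{1,\dots,r\}$ the value $p(1/m)$ is an average of values of $f$ on the grid with denominator $m$.
\end{lemma}

\begin{proof}
Draw $m$ balls without replacement from an urn with $\alpha_i$ balls of colour $i$, and let $Y$ be the vector of colour counts. Then $\E Y^{\underline\gamma}=m^{\underline{|\gamma|}}\alpha^{\underline\gamma}/r^{\underline{|\gamma|}}$ for $|\gamma|\le d$. For $|\beta|=d$, the monomial $Y^\beta$ equals $Y^{\underline\beta}$ plus a fixed linear combination of the $Y^{\underline\gamma}$ with $1\le|\gamma|<d$. For $1\le j\le d$, the quotient $m^{\underline j}/m^d$ is a polynomial in $1/m$ of degree at most $d-1$. Its constant term is $1$ if $j=d$ and $0$ otherwise. Hence $\E f(Y/m)=p(1/m)$ with $p$ as required.
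\end{proof}

For distinct $m_0,\dots,m_{d-1}\in\{1,\dots,r\}$, Lagrange interpolation gives
\begin{equation}\label{eq:lag}
p(0)=\sum_{j=0}^{d-1}w_j\,p(1/m_j),\qquad w_j=\prod_{i\ne j}\frac{m_j}{m_j-m_i},\qquad\sum_jw_j=1.
\end{equation}

Let $S_j\in\HH^1_{n,j}$ be $j!$ times the $j$-th elementary symmetric polynomial, with $S_0=1$. For $x\in\Delta_n$, the value $S_j(x)$ is the probability that $j$ independent samples from the distribution $x$ are distinct. In particular, $S_j(u_m)=\prod_{i=0}^{j-1}(1-i/m)$. The next two facts are classical; for the first see \cite{Kei}.

\begin{lemma}\label{lem:S}
\begin{enumerate}
\item[(i)] A linear combination of the $S_j$ attains its minimum and its maximum over $\Delta_n$ in the set $\{u_1,\dots,u_n\}$.
\item[(ii)] For $N\ge2$ and $x\in\Delta_n$, one has $\frac1{24}\min\{1,N^2\|x\|^2\}\le1-S_N(x)\le\min\{1,N^2\|x\|^2\}$.
\end{enumerate}
\end{lemma}

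\begin{proof}
(i) Take an optimizer with smallest support. If $x_i+x_j$ and the other coordinates are fixed, the function is affine in $x_ix_j$. If $0<x_i<x_j$, then $x_ix_j$ is interior to its range, so this affine function is constant and the support can be reduced. Hence all positive coordinates are equal.

(ii) Let $X$ count the pairs of equal samples among $N$, and let $\mu=\E X=\binom N2\|x\|^2$. The upper bound follows from $\Pr(X>0)\le\mu$. Since $\sum_ix_i^3\le\|x\|^3$, we have $\E X^2\le\mu+\mu^2+(2\mu)^{3/2}\le3(\mu+\mu^2)$. Thus $\Pr(X>0)\ge\mu^2/\E X^2\ge\min\{1,\mu\}/6$.
\end{proof}

\subsubsection*{Structure}

Section~\ref{sec:cubic} settles the cubic case. Sections~\ref{sec:general} and~\ref{sec:bounded} give the upper bounds for general forms and for forms of bounded individual degree. Section~\ref{sec:construction} constructs the extremal forms, and Section~\ref{sec:proof} derives Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

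\section{The cubic case}\label{sec:cubic}

\begin{theorem}\label{thm:cubic}
For $f\in\HH_{n,3}$ and $r\ge3$, one has
\[
f_{\Delta(n,r)}-f^{(r-3)}_{\min}\le\frac4{r-2}\big(\overline f-f_{\Delta(n,r)}\big)\le\frac4{r-2}\big(\overline f-\underline f\big).
\]
\end{theorem}

\begin{proof}
Fix $\alpha\in I(n,r)$ and use \eqref{eq:lag} with the nodes $r,2,1$:
\[
b_\alpha(f)=\frac{r^2}{(r-1)(r-2)}\,p(1/r)-\frac4{r-2}\,p(1/2)+\frac1{r-1}\,p(1).
\]
Here $p(1/2)\le\overline f$, while $p(1/r)$ and $p(1)$ are at least $f_{\Delta(n,r)}$. The three weights add up to $1$, so the claim follows from \eqref{eq:b}.
\end{proof}

\begin{example}
Let $n=r$ and $f=(r-2)\sum_{i\ne j}x_i^2x_j-S_3\in\HH^2_{r,3}$. On the simplex, $\sum_{i\ne j}x_i^2x_j=(S_2-S_3)/2$, so Lemma~\ref{lem:S}(i) applies. From $f(u_m)=(m-1)(r-m)/m^2$ we get $\underline f=0$ and $\overline f=(r-2)/4$. Moreover $b_\one(f)=-1$, so the gap is at least $1$. Hence
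\[
\Gamma(3,2,r)=\Gamma(3,3,r)=\frac4{r-2}.
\]
The cubic bound in \eqref{eq:sun} is therefore never attained. It is too large by exactly the factor $r/(r-1)$.
\end{example}

\section{The general case}\label{sec:general}

\begin{theorem}\label{thm:general}
Let $f\in\HH_{n,d}$, $r>d$ and $\alpha\in I(n,r)$, and put $L:=\sqrt{d^3/(r-d)}$. Then
\[
|f(\alpha/r)-b_\alpha(f)|\le\big(\cosh(\pi L)-1\big)(\overline f-\underline f).
\]
For $d\le r\le2d$, the inequality holds with the factor $(4e)^d$ in place of $\cosh(\pi L)-1$.
\end{theorem}

\begin{proof}
If $m_0=r$ in \eqref{eq:lag}, then $|p(0)-p(1/r)|\le\sum_{j\ge1}|w_j|\,(\overline f-\underline f)$. It remains to choose the other nodes.

Put $a_j:=rL^2/(L^2+j^2)$ and $m_{j+1}:=m_j-\lceil a_j-a_{j+1}\rceil$. Then $m_j\le a_j$ and $|m_i-m_j|\ge|a_i-a_j|$. Since $a_{d-1}\ge rL^2/(L^2+d^2)=d$, we also have $m_{d-1}\ge a_{d-1}-(d-1)\ge1$. For $j\ge1$,
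\[
\prod_{0\le i<d,\ i\ne j}|i^2-j^2|=\tfrac12(d-1-j)!\,(d-1+j)!\ge\tfrac12\,(d-1)!^2 .
\]
With $\Psi(L):=\prod_{i\ge1}(1+L^2/i^2)=\sinh(\pi L)/(\pi L)$, it follows that
\[
|w_j|\le\prod_{i\ne j}\frac{a_j}{|a_j-a_i|}=\prod_{i\ne j}\frac{L^2+i^2}{|i^2-j^2|}\le\frac{2L^2}{L^2+j^2}\,\Psi(L).
\]
Summing over $j\ge1$ gives at most $L\Psi'(L)=\cosh(\pi L)-\Psi(L)\le\cosh(\pi L)-1$.

For $r\le2d$, take $m_j=r-j$ instead. Then $\sum_j|w_j|\le(2r)^{d-1}/(d-1)!\le(4e)^d$.
\end{proof}

Use the first estimate for $r\ge2d$, together with $\ln\cosh y\le\min\{y^2,y\}$, and the second for $r<2d$. By \eqref{eq:gap}, we obtain for all $r\ge d$ and all $k$
\begin{equation}\label{eq:upper}
\ln\big(1+\Gamma(d,k,r)\big)\le C\min\big\{d^3/r,\ \sqrt{d^3/r}\big\}.
\end{equation}

\section{The case of bounded individual degree}\label{sec:bounded}

\begin{theorem}\label{thm:bounded}
For $1\le k<d$ and $r\ge18kd$, one has $\Gamma(d,k,r)\le\exp(82k^2d^2/r)-1$.
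\end{theorem}

\begin{proof}
Put $M:=9kd$. We first show that
\begin{equation}\label{eq:szego}
\|\partial_if\|_\Delta\le M\|f\|_\Delta\qquad\text{for }f\in\HH^k_{n,d'},\ d'\le d.
\end{equation}
This is essentially Szeg\H{o}'s weighted Markov inequality \cite{Sze}. For $x\in\Delta_n$, the polynomial $g(t):=f(x+te_i/d)(1-t/k)^k$ has degree at most $2k$. By homogeneity, $|g(t)|\le(1+t/d)^de^{-t}\|f\|_\Delta\le\|f\|_\Delta$ on $[0,k]$. So $|g'(0)|\le8k\|f\|_\Delta$ by \eqref{eq:MB}. As $g'(0)=\partial_if(x)/d-f(x)$, this proves \eqref{eq:szego}.

Now let $f\in\HH^k_{n,d}$, $\alpha\in I(n,r)$ and $x=\alpha/r$. As formal power series in $z$,
\[
\sum_\beta\frac{\alpha^{\underline\beta}}{r^{|\beta|}}\frac{z^\beta}{\beta!}=\prod_i\Big(1+\frac{z_i}r\Big)^{\alpha_i}=e^{x^Tz}\sum_\gamma a_\gamma z^\gamma,
\]
where
\[
\sum_\gamma a_\gamma z^\gamma:=\exp\Big(\sum_ix_i\sum_{j\ge2}\frac{(-1)^{j-1}z_i^j}{j\,r^{j-1}}\Big).
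\]
Comparing coefficients gives $\alpha^{\underline\beta}/r^{|\beta|}=\sum_\gamma a_\gamma\partial^\gamma x^\beta$, and therefore
\[
b_\alpha(f)=\frac{r^d}{r^{\underline d}}\sum_\gamma a_\gamma\,\partial^\gamma f(x).
\]
Here $a_0=1$. Since $|x|=1$ and $r\ge2M$, we have
\[
\sum_\gamma|a_\gamma|M^{|\gamma|}\le\exp\Big(\sum_{j\ge2}\frac{M^j}{jr^{j-1}}\Big)\le e^{M^2/r},\qquad\frac{r^d}{r^{\underline d}}\le e^{d^2/r}.
\]
Iterating \eqref{eq:szego}, we find $|b_\alpha(f)-f(x)|\le(e^{(M^2+d^2)/r}-1)\|f\|_\Delta$. Finally, $f(e_1)=0$ because $k<d$, so $\|f\|_\Delta\le\overline f-\underline f$. Apply \eqref{eq:gap}.
\end{proof}

\begin{example}
For $n=r$ and $f=-S_d$, one has $\overline f=0$, $\underline f=f_{\Delta(n,r)}=-r^{\underline d}/r^d$ and $b_\one(f)=-1$. So the square-free bound in \eqref{eq:sun} is attained for all $r\ge d\ge2$.
\end{example}

\section{A family of extremal forms}\label{sec:construction}

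The following theorem is the core of the paper.

\begin{theorem}\label{thm:construction}
There is a constant $c_0\in(0,\frac12]$ with the following property. For all $n\ge d\ge2$ and $k\ge1$, there is a form $f\in\HH^k_{n,d}$ in which every square-free monomial has coefficient $d!$, and which satisfies
\[
|f(x)|\le1-c_0\min\{1,A(d,k)\|x\|^2\}\qquad\text{for all }x\in\Delta_n.
\]
\end{theorem}

By Lemma~\ref{lem:S}(ii), the form $S_d$ has these properties with $d^2$ in place of $A(d,k)$. We improve on it in three steps. First we build a polynomial that reacts as fast as possible to $\|x\|$, ignoring the individual degree. Then we lower the individual degree, one variable at a time, without raising the total degree. Finally we homogenize, at the cost of raising the individual degree by one.

Call a polynomial \emph{flat} if it vanishes at $0$ and no variable has exponent exactly $1$ in any of its monomials.

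\subsubsection*{A polynomial of large individual degree}

\begin{lemma}\label{lem:F}
For every integer $D\ge2$ and every $n$, there is a flat polynomial $F$ of degree at most $2D$ with
\[
c\min\{1,D^3\|t\|^2\}\le F(t)\le1\qquad\text{for }t\in\R^n_+,\ |t|\le1.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the polynomial of degree $D-1$ given by the Fej\'er kernel,
\[
\Phi(\sin^2\theta)=\Big(\frac{\sin D\theta}{D\sin\theta}\Big)^2=1-\frac2{D^2}\sum_{i,j=1}^D\sin^2((i-j)\theta).
\]
On $[0,1]$ we have $\Phi\ge0$ and $1-\Phi(v)\ge c\min\{1,D^2v\}$. Indeed, let $v=\sin^2\theta$ with $0\le\theta\le\pi/2$. If $D\sin\theta\ge3/2$, the first expression is at most $4/9$. Otherwise $D\theta\le3\pi/4$, and we use $\sin y\ge cy$ on $[0,3\pi/4]$ in the second.

Following a standard device (see \cite{KaLiSa}), put
\[
p(v):=1-\Phi(Dv)\prod_{i=1}^D(1-iv).
\]
Then $p(0)=0$, $p(1/m)=1$ for $m\le D$, and $1-\Phi(D/m)\le p(1/m)\le1$ for $m>D$. Hence
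\[
c\min\{1,D^3/m\}\le p(1/m)\le1\qquad\text{for all integers }m\ge1.
\]
Write $p(v)=\sum_{j=1}^{2D}\lambda_j\prod_{i=0}^{j-1}(1-iv)$ and set $P:=\sum_j\lambda_jS_j$, so that $P(u_m)=p(1/m)$. Let $N:=\lceil D^{3/2}\rceil$. By Lemma~\ref{lem:S}(ii), the inequalities $c(1-S_N)\le P\le1$ hold at every $u_m$. By Lemma~\ref{lem:S}(i), they hold on the whole simplex. So, in any number of variables,
\begin{equation}\label{eq:P}
c\min\{1,D^3\|x\|^2\}\le P(x)\le1\qquad\text{on the simplex}.
\end{equation}

By Newton's identities, $P$ is a polynomial in the power sums $\sum_ix_i^j$, $1\le j\le 2D$, with coefficients independent of the number of variables. Let $F$ be obtained by replacing the first power sum by $1$. Then $F$ has degree at most $2D$, and no exponent equals $1$. For $|t|\le1$, append $m$ coordinates equal to $(1-|t|)/m$ to $t$. As $m\to\infty$, the value of $P$ at this point tends to $F(t)$. The required bounds now follow from \eqref{eq:P}, and $F(0)=p(0)=0$.
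\end{proof}

\subsubsection*{Lowering the individual degree}

We will apply one averaging operator to each of the $n$ variables. Since $n$ is arbitrary, this operator must have norm very close to $1$. We obtain it from a convolution in $\R^6$, where the Newtonian potential $\|w\|^{-4}$ is the inverse square of $\|w\|^2$. Put
\[
h(s):=\min\{s,s^2\}\quad(s\ge0),\qquad H(s):=\sum_ih(s_i)\quad(s\in\R^n_+).
\]

\begin{lemma}\label{lem:kernel}
Let $\kappa\ge2$ be an integer. For $s\ge0$ there are a probability measure $\mu_s$ and a finite signed measure $\nu_s$ on $[0,\infty)$ such that:
\begin{enumerate}
\item[(a)] $\int t\,d\mu_s\le s$, $\int t^2\,d\mu_s=s^2$ and $\int e^{t/4}\,d\mu_s\le e^{C_0s}$;
\item[(b)] $\mu_s([1/\kappa,\infty))\ge c\min\{1,\kappa^2s^2\}$;
\item[(c)] $\nu_s$ has total mass $0$, and $\int e^{t/4}\,d|\nu_s|\le e^{C_0h(s)}-1$;
\item[(d)] for each $j\ge2$, the function $s\mapsto\int t^j\,d(\mu_s-\nu_s)$ is a polynomial of degree at most $\min\{j,\kappa\}$ that is divisible by $s^2$.
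\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sinc y:=(\sin y)/y$, and let $W$ be a random vector in $\R^6$ with density
\[
\rho(w):=\prod_{i=1}^6\frac{\sqrt\kappa}{Z}\,\sinc^2(\sqrt\kappa\,w_i)\,e^{-w_i^2},\qquad Z:=\int_\R\sinc^2(y)\,e^{-y^2/\kappa}\,dy\in[c,\pi].
\]
Then $\E e^{\|W\|^2/2}\le(\pi/Z)^6\le C$. The density of $\sqrt\kappa\,W$ is at least $c$ on the ball of radius $2$. Let $\omega$ be uniform on the unit sphere of $\R^6$ and independent of $W$. Put $T:=\|W+\sqrt s\,\omega\|^2$, and define $\mu_s$ by
\begin{equation}\label{eq:mu}
\int g\,d\mu_s:=g(0)+s^2\,\E\,\frac{g(T)-g(0)}{T^2}.
\end{equation}
By Newton's theorem \cite[Theorem 9.7]{LL}, the average of $\|w+\sqrt s\,\omega\|^{-4}$ over $\omega$ equals $\max\{\|w\|,\sqrt s\}^{-4}$. Thus $s^2\E T^{-2}\le1$. So the atom of $\mu_s$ at $0$ is nonnegative, and $\mu_s$ is a probability measure.

(a) The second moment is $s^2$ by \eqref{eq:mu}, so the mean is at most $s$. Next use $e^{t/4}\le1+t+t^2e^{t/4}$ and $T\le2s+2\|W\|^2$. This gives
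\[
\int e^{t/4}d\mu_s\le1+s+s^2\,\E e^{T/4}\le1+s+Cs^2e^{s/2}\le e^{Cs}.
\]

(b) With probability at least $c$, we have $1\le\sqrt\kappa\,\|W\|\le2$ and $\omega^TW\ge0$. On this event $1/\kappa\le T\le2s+8/\kappa$. Hence $\mu_s([1/\kappa,\infty))\ge cs^2/(2s+8/\kappa)^2$.

(c), (d) Let $g(t)=t^j$ with $j\ge2$. Then $\tilde g(w):=(g(\|w\|^2)-g(0))/\|w\|^4$ is a polynomial of degree $2j-4$. Expand $\tilde g(W+\sqrt s\,\omega)$ in powers of $\sqrt s$. The odd powers average to zero over $\omega$, and integration by parts gives
\begin{equation}\label{eq:exp}
\int g\,d\mu_s=\sum_{i\ge0}s^{i+2}\int_{\R^6}\frac{g(\|w\|^2)-g(0)}{\|w\|^4}\,\rho_i(w)\,dw,\qquad\rho_i:=\frac{\E_\omega\,\partial_\omega^{2i}\rho}{(2i)!}.
\end{equation}
Here $\partial_\omega$ is the derivative in direction $\omega$, and the terms with $i+2>j$ vanish. We define $\int g\,d\nu_s$, for a general function $g$, as the part of the series in \eqref{eq:exp} with $i+2>\kappa$. Once we have shown convergence, (d) follows, and $\nu_s$ has total mass $0$.

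The function $\rho$ is entire, and $|\sinc z|\le e^{|\operatorname{Im}z|}$. For $w\in\R^6$ and $\zeta\in\mathbb C$, we have $\operatorname{Re}\sum_i(w_i+\zeta\omega_i)^2\ge\|w\|^2/2-|\zeta|^2$ and $2\sum_i|\omega_i|\le5$. Therefore
\[
|\rho(w+\zeta\omega)|\le C\kappa^3\exp\big(5\sqrt\kappa\,|\zeta|+|\zeta|^2-\|w\|^2/2\big).
\]
If $i+2>\kappa$, then $i\ge1$ and $\kappa\le2i$. Cauchy's estimate on $|\zeta|=\sqrt i$ then gives
\[
|\rho_i(w)|\le\frac{C^i}{i^i}\,e^{-\|w\|^2/2}.
\]
The function $\|w\|^{-4}e^{-\|w\|^2/4}$ is integrable on $\R^6$, and $(i+2)!\le C^ii^i$. Hence
\[
\int e^{t/4}\,d|\nu_s|\le\sum_{l>\kappa}\frac{(Cs)^l}{l!}\le e^{Cs}-1-Cs\le e^{C_0h(s)}-1,
\]
if $C_0$ is large enough.
\end{proof}

\begin{lemma}\label{lem:G}
Let $\kappa\ge2$ and $D\ge\kappa^2$ be integers. For every $n$ there is a flat polynomial $G$ of degree at most $4D$ and individual degree at most $\kappa$ such that, for $s\in\R^n_+$ with $|s|\le2D$,
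\begin{align}
|G(s)|&\le2e^{C_0H(s)},\label{eq:G1}\\
G(s)&\ge c\min\{1,\kappa^2\|s\|^2\}-C\|s\|^2\qquad\text{if }\|s\|\le1.\label{eq:G2}
\end{align}
\end{lemma}

\begin{proof}
Take $F$ from Lemma~\ref{lem:F}, and put $B:=\max\{64,16C_0\}D$ and $\tilde F(t):=F(t/B)^2$. This is a flat polynomial of degree at most $4D$, and $\tilde F(t)\le1$ for $t\in\R^n_+$ with $|t|\le B$. For $|t|>B$, we apply \eqref{eq:MB} on the ray through $t$ and get $\tilde F(t)\le e^{8D|t|/B}\le e^{|t|/8}$. Consequently,
\begin{equation}\label{eq:growth}
0\le\tilde F(t)\le1+e^{|t|/4-B/8}\qquad\text{on }\R^n_+.
\end{equation}
Since $1/\kappa\ge D^{-1/2}$, Lemma~\ref{lem:F} also shows that
\begin{equation}\label{eq:big}
\tilde F(t)\ge c\qquad\text{if }t\in\R^n_+,\ |t|\le B\text{ and }\max_it_i\ge1/\kappa.
\end{equation}
Define
\[
G(s):=\int\tilde F\,d\bigotimes_{i=1}^n(\mu_{s_i}-\nu_{s_i}),\qquad G^*(s):=\int\tilde F\,d\bigotimes_{i=1}^n\mu_{s_i}.
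\]
Each factor $\mu_{s_i}-\nu_{s_i}$ has total mass $1$. Applying Lemma~\ref{lem:kernel}(d) to each monomial of $\tilde F$, we see that $G$ is a flat polynomial with the stated degrees.

Let $|s|\le2D$, so that $e^{C_0|s|-B/8}\le1$. By \eqref{eq:growth} and (a), we have $0\le G^*(s)\le2$. Expand the product measure according to the set $I$ of indices at which $\nu_{s_i}$ is chosen. Then \eqref{eq:growth}, (a) and (c) give
\begin{equation}\label{eq:GG}
|G(s)-G^*(s)|\le2\sum_{I\ne\emptyset}\prod_{i\in I}\big(e^{C_0h(s_i)}-1\big)=2\big(e^{C_0H(s)}-1\big).
\end{equation}
This proves \eqref{eq:G1}.

Now let $\|s\|\le1$. Then $H(s)=\|s\|^2$, so the right side of \eqref{eq:GG} is at most $C\|s\|^2$. Let $t$ have independent coordinates with laws $\mu_{s_i}$. By (b),
\[
\Pr\big(\max_it_i\ge1/\kappa\big)\ge1-\exp\Big(-c\sum_i\min\{1,\kappa^2s_i^2\}\Big)\ge c\min\{1,\kappa^2\|s\|^2\}.
\]
By (a), the sum $|t|$ has mean at most $2D$ and variance at most $\|s\|^2$. Chebyshev's inequality gives $\Pr(|t|>B)\le\|s\|^2$. Since $\tilde F\ge0$, we conclude from \eqref{eq:big} that $G^*(s)\ge c\min\{1,\kappa^2\|s\|^2\}-C\|s\|^2$, and \eqref{eq:G2} follows.
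\end{proof}

\subsubsection*{Homogenization}

Multiplying by powers of $\sum_ix_i$ would destroy the bound on the individual degree. We multiply by the square-free forms $S_j$ instead. The next lemma controls the error.

\begin{lemma}\label{lem:hom}
Let $x\in\Delta_n$. Draw $d$ independent samples from $x$, and let $J$ be $d$ minus the number of distinct values drawn. Let $g(\tau)=\sum_jg_j\tau^j$ have degree at most $d/50$ and satisfy $|g|\le M$ on $[0,2]$. Then
\begin{equation}\label{eq:hom}
\Big|\sum_jg_jS_{d-j}(x)-g(1)S_d(x)\Big|\le M\,\E\big[2^{-J};\,J\ge1\big].
\end{equation}
Moreover, $\E\,2^{-J}\le2e^{-c_1H(dx)}$.
\end{lemma}

\begin{proof}
Expanding $g$ in powers of $\tau-1$ gives
\[
\sum_jg_jS_{d-j}(x)=\sum_l\frac{g^{(l)}(1)}{l!}\,\delta_l,\qquad\delta_l:=\sum_{j=0}^l(-1)^{l-j}\binom ljS_{d-j}(x).
\]
The term $l=0$ is $g(1)S_d(x)$. For $l\le d/50$, inequality \eqref{eq:der} and $d^{\underline l}\ge(d/2)^l$ show that
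\[
\frac{|g^{(l)}(1)|}{l!}\le M\Big(\frac e{25}\Big)^l\binom dl\le M\,6^{-l}\binom dl .
\]

For $I\subseteq\{1,\dots,d\}$, let $\chi(I)$ be the indicator that the samples with index outside $I$ are distinct, and put $\psi(I):=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\chi(I')$. Then $\E\psi(I)=\delta_{|I|}$. Both $\chi$ and $\psi$ factor over the classes $K$ of indices with equal samples.
\begin{itemize}
\item If $|K|=1$, the factor of $\psi(I)$ is $1$ when $I\cap K=\emptyset$, and $0$ otherwise.
\item If $|K|=m\ge2$, the factor is $1$ when $|K\setminus I|=1$, it is $1-m$ when $K\subseteq I$, and it is $0$ otherwise.
\end{itemize}
Since $m6^{1-m}+(m-1)6^{-m}\le2^{1-m}$ for $m\ge2$, we get $\sum_I6^{-|I|}|\psi(I)|\le2^{-J}$. If $J=0$, only $I=\emptyset$ contributes. Taking expectations,
\[
\sum_{l\ge1}6^{-l}\binom dl|\delta_l|\le\E\big[2^{-J};\,J\ge1\big],
\]
which proves \eqref{eq:hom}.

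For the last claim, replace the sample size $d$ by an independent Poisson variable of mean $d/2$, and call the resulting count $J'$. The new size is at most $d$ with probability at least $1/2$, and adding samples cannot decrease the count. So $\E\,2^{-J}\le2\,\E\,2^{-J'}$. The numbers of occurrences of the $n$ values are now independent Poisson variables, with means $dx_i/2$. Hence
\[
\E\,2^{-J'}=\prod_i\big(2e^{-dx_i/4}-e^{-dx_i/2}\big).
\]
Finally, $2e^{-y/4}-e^{-y/2}=1-(1-e^{-y/4})^2$ is at most $e^{-cy^2}$ for $0\le y\le8$, and at most $e^{-y/8}$ for $y\ge8$. So it is at most $e^{-c_1h(y)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
Fix $\varepsilon:=\min\{1/200,\ c_1/(2C_0)\}$, and let $D:=\lfloor\varepsilon d\rfloor$. If $k\le2$ or $D<4$, then $A(d,k)\le Cd^2$, and $f=S_d$ works by Lemma~\ref{lem:S}(ii).

Otherwise put $\kappa:=\min\{k-1,\lfloor\sqrt D\rfloor\}\ge2$, so that $\kappa^2D^2\ge cA(d,k)$. Let $G$ be given by Lemma~\ref{lem:G}, with homogeneous components $G_j$, and define
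\[
\hat G(x):=\sum_jG_j(Dx)\,S_{d-j}(x).
\]
This is a form of degree $d$ and individual degree at most $\kappa+1\le k$. It has no square-free monomials, because $G$ is flat.

Fix $x\in\Delta_n$ and apply Lemma~\ref{lem:hom} to $g(\tau):=G(\tau Dx)$, which has degree at most $4D\le d/50$. We have $h(\lambda y)\le\lambda h(y)$ for $0\le\lambda\le1$, and $2C_0D/d\le c_1$. So by \eqref{eq:G1} we may take $M=2e^{c_1H(dx)}$. As $S_d(x)=\Pr(J=0)$, the lemma gives
\begin{equation}\label{eq:hat}
|\hat G(x)|\le M\,\E\,2^{-J}\le4,\qquad|\hat G(x)-G(Dx)|\le2M\big(1-S_d(x)\big).
\end{equation}

We claim that, for a constant $C_1\ge8$,
\begin{equation}\label{eq:claim}
\hat G(x)+C_1\big(1-S_d(x)\big)\ge c\min\{1,A(d,k)\|x\|^2\}.
\end{equation}
If $d\|x\|\le1$, then $M\le2e^{c_1}$, and $D^2\|x\|^2\le24(1-S_d(x))$ by Lemma~\ref{lem:S}(ii). In this case \eqref{eq:claim} follows from \eqref{eq:G2} and the second inequality in \eqref{eq:hat}. If $d\|x\|>1$, then $1-S_d(x)\ge1/24$, and \eqref{eq:claim} follows from $\hat G(x)\ge-4$.

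Now set $f:=S_d-\hat G/C_1$. Its square-free monomials have coefficient $d!$. On $\Delta_n$ we have $f\ge-1/2$ by \eqref{eq:hat}, and $f\le1-(c/C_1)\min\{1,A(d,k)\|x\|^2\}$ by \eqref{eq:claim}.
\end{proof}

\section{The worst-case gap}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda$ be the minimum in the theorem, so that $\Lambda=\min\{A(d,k)/r,\sqrt{d^3/r}\}\le d$.

\emph{Upper bound.} If $k=d$, then $k^2d^2/r\ge d^3/r$. If $r<18kd$, then $k^2d^2/r\ge d/18\ge\sqrt{d^3/r}/18$. In both cases \eqref{eq:upper} suffices. In the remaining case, combine \eqref{eq:upper} with Theorem~\ref{thm:bounded}.

\emph{Lower bound for $\Lambda<2$.} Take $f$ from Theorem~\ref{thm:construction} with $n=r$, and put $g:=-f$. Then $b_\one(g)=-1$. Since $\|x\|^2\ge1/r$ on $\Delta_r$, we have $\|g\|_\Delta\le1-c_0\min\{1,A(d,k)/r\}$. Therefore
\begin{equation}\label{eq:low}
\frac{\underline g-g^{(r-d)}_{\min}}{\overline g-\underline g}\ge\frac{c_0}2\min\Big\{1,\frac{A(d,k)}r\Big\}\ge\frac{c_0\Lambda}4 .
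\end{equation}
(The denominator is not zero, because a form that is constant on the simplex has no gap.) This gives $\ln(1+\Gamma(d,k,r))\ge c\Lambda$.

\emph{Lower bound for $\Lambda\ge2$.} We multiply several of our forms in disjoint sets of variables, which keeps the individual degree at most $k$. Let $l:=\lfloor\Lambda/2\rfloor$ and $q:=\lceil r/d\rceil\le2r/d$. Write $d=d_1+\dots+d_l$ with all $d_j\ge\lfloor d/l\rfloor\ge\max\{2,d/\Lambda\}$. Then
\[
\frac{A(d_j,k)}{qd_j}=\min\Big\{\frac{k^2d_j}q,\frac{d_j^2}q\Big\}\ge\min\Big\{\frac{k^2d^2}{2r\Lambda},\frac{d^3}{2r\Lambda^2}\Big\}\ge\frac12 .
\]
So Theorem~\ref{thm:construction} provides forms $f_j$ of degree $d_j$ in $qd_j$ variables with $\|f_j\|_\Delta\le\eta:=1-c_0/2$. Let $f$ be their product, a form of degree $d$ in $n=qd\le2r$ variables. By homogeneity and the weighted inequality of arithmetic and geometric means,
\[
\|f\|_\Delta\le\eta^l\,\Pi,\qquad\Pi:=\prod_j(d_j/d)^{d_j}.
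\]
At level $qd$ we have
\[
b_\one(f)=\frac{\prod_j(qd_j)^{\underline{d_j}}}{(qd)^{\underline d}}=\Pi\cdot\frac{\prod_j\prod_{i=0}^{d_j-1}\big(1-\frac i{qd_j}\big)}{\prod_{i=0}^{d-1}\big(1-\frac i{qd}\big)}\ge\Pi .
\]
To see the last inequality, sort the $d$ fractions $i/d_j$ as $y_0\le\dots\le y_{d-1}$. For $0\le y<1$, the number of these fractions that are at most $y$ is $\sum_j(\lfloor yd_j\rfloor+1)>yd$. Hence $y_i\le i/d$ for every $i$.

Put $g:=-f$. Since $r\le qd$, we have $g^{(r-d)}_{\min}\le g^{(qd-d)}_{\min}\le-\Pi$, while $\|g\|_\Delta\le\eta^l\Pi$. It follows that $\Gamma(d,k,r)\ge(\eta^{-l}-1)/2$. Thus
\[
1+\Gamma(d,k,r)\ge\tfrac12(1+\eta^{-l})\ge\eta^{-l/2}\ge e^{c\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For $r\ge A(d,k)$ we have $\Lambda=A(d,k)/r\le1$. So Theorem~\ref{thm:main} gives the three upper bounds, and \eqref{eq:low} gives the first two lower bounds.

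For the grid error, take $g=-f$ with $f$ from Theorem~\ref{thm:construction} in $n\ge r$ variables. Every point of the grid with denominator $r$ satisfies $\|x\|^2\ge1/r$, so $g_{\Delta(n,r)}\ge-1+c_0A(d,k)/r$. Also $\overline g-\underline g\le2$. Theorem~\ref{thm:general}, applied at level $n$ with $\alpha=\one$, shows that $g(u_n)\to-1$ as $n\to\infty$. Hence the relative grid error is at least $c_0A(d,k)/(4r)$ for large $n$.
\end{proof}

\begin{remark}
The individual degree must be measured on the homogeneous form. The polynomial $P$ in the proof of Lemma~\ref{lem:F} is square-free but not homogeneous. Homogenize it to degree $2D$ with powers of $\sum_ix_i$, and take $n=r\ge D^3$. Then $b_\one=\sum_j\lambda_j=p(0)=0$, so by \eqref{eq:P} its relative gap is at least $cD^3/r$. Thus the square-free bound in \eqref{eq:sun} fails for non-homogeneous square-free polynomials of large degree.
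\end{remark}

\begin{remark}
We have not optimized the absolute constants. Our lower bounds use at least $r$ variables, and we have not determined how the dependence on $k$ changes when $n$ is much smaller than $r$.
\end{remark}

\end{document}
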